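# When Sequences Suffice: the Exact Scope of the Representation Formulae for G-Subdifferential and Clarke Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Asplund or β-smooth Banach space the G-subdifferential is obtained from smooth subgradients of controlled rank by taking weak\* limits of sequences and then a weak\* closure. We prove that the closure can always be omitted if and only if the dual ball is weak\* Fréchet–Urysohn. Otherwise there is a Lipschitz function for which it can be omitted at no point. Consequently, the subdifferentials of Mordukhovich and Ioffe agree for all Lipschitz functions exactly on the Asplund spaces with such a dual ball. Among Asplund spaces the same condition decides whether sequential normal compactness implies the compactly epi-Lipschitzian property. We also show that in a β-smooth space the control of rank is superfluous exactly when every β\*-null sequence is norm null.

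## 1. Introduction

There are two ways of passing from elementary subgradients to a subdifferential with exact calculus. Kruger and Mordukhovich take $w^*$ limits of sequences, see [21, 22]. Ioffe takes limits of bounded nets and arrives at the G-subdifferential [15]. Both lead to the Clarke subdifferential [11] after convexification in suitable spaces. The purpose of this paper is to determine exactly when the two constructions give the same object.

We state the results first; the remaining definitions are in Section 2. Throughout, $X\neq\{0\}$ is a real Banach space. The pair $(X,\beta)$ is called *admissible* if $X$ is β-smooth, or if $X$ is Asplund and $\beta=F$ is the Fréchet bornology. From the β-subgradients $D^-_{\beta,k}$ and the β-normals $N_{\beta,k}$ of rank $k$ one forms

$$\partial_{\beta,k}f(x)=\{w^*\text{-}\lim p_n;\ p_n\in D^-_{\beta,k}f(x_n),\ x_n\to_f x\},\tag{1}$$

$$\widetilde\partial^\infty_{\beta,k}f(x)=\{w^*\text{-}\lim \lambda_n^{-1}p_n;\ p_n\in D^-_{\beta,\lambda_nk}f(x_n),\ x_n\to_f x,\ \lambda_n\to\infty\},\tag{2}$$

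$$\widetilde N_{\beta,k}(S,x)=\{w^*\text{-}\lim p_n;\ p_n\in N_{\beta,k}(S,x_n),\ x_n\to x\}.\tag{3}$$

Omitting the index $k$ means taking the union over $k>0$.

Ivanov [17], completing the work in [6, 8, 22], proved the following formulae for admissible $(X,\beta)$, closed $S$ and lower semicontinuous $f$:

$$N_G(S,x)=\bigcup_{k>0}\operatorname{cl}^*\widetilde N_{\beta,k}(S,x),\tag{4}$$

$$\partial_Gf(x)=\bigcup_{k>0}\operatorname{cl}^*\partial_{\beta,k}f(x),\tag{5}$$

$$\partial^\infty_Gf(x)=\bigcup_{k>0}\operatorname{cl}^*\widetilde\partial^\infty_{\beta,k}f(x),\tag{6}$$

$$\partial_Cf(x)=\overline{\operatorname{co}}^*\big(\partial_\beta f(x)+\widetilde\partial^\infty_\beta f(x)\big).\tag{7}$$

Because of the closures, (4)–(6) are not purely sequential. Borwein and Fitzpatrick [5] and Mordukhovich and Shao [22] showed that sequential and topological limits agree in weakly compactly generated spaces. The examples of [5], see also [21, Section 3.2.3], show that they can differ in particular spaces such as $C[0,\omega_1]$. We know of no earlier necessary and sufficient condition.

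For $A\subset X^*$ let $\operatorname{seq}A$ be the set of $w^*$ limits of sequences from $A$. The ball $B_{X^*}$ is *Fréchet–Urysohn* if $\operatorname{seq}A=\operatorname{cl}^*A$ for every bounded $A\subset X^*$. One also says that $X$ has a $w^*$ angelic dual, cf. [19].

**Theorem 1.1.** *For an admissible pair $(X,\beta)$ the following are equivalent.*

1. *$B_{X^*}$ is Fréchet–Urysohn.*
2. *$N_G(S,x)=\widetilde N_\beta(S,x)$ for every closed $S\subset X$ and $x\in S$.*
3. *$\partial_Gf(x)=\partial_\beta f(x)$ for every lower semicontinuous $f$ and $x\in\operatorname{dom}f$.*
4. *$\partial^\infty_Gf(x)=\widetilde\partial^\infty_\beta f(x)$ for every lower semicontinuous $f$ and $x\in\operatorname{dom}f$.*
5. *Every Lipschitz $f:X\to\mathbb R$ has at least one point $x$ with $\partial_Gf(x)=\partial_\beta f(x)$.*
6. *Every Lipschitz $f:X\to\mathbb R$ has at least one point $x$ at which $\partial_\beta f(x)$ is $w^*$ closed.*

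Thus either the two subdifferentials always agree, or they differ at every point for some Lipschitz function. The sufficiency of the first condition is a short topological argument in the spirit of [5]. The substance of the theorem is its necessity.

For the Mordukhovich subdifferential $\partial_M$ no assumption on the space is needed.

**Corollary 1.2.** *A Banach space $X$ satisfies $\partial_Mf=\partial_Gf$ for all Lipschitz $f:X\to\mathbb R$ if and only if $X$ is Asplund and $B_{X^*}$ is Fréchet–Urysohn.*

The two theories also use different compactness hypotheses in their calculus rules. One uses sequential normal compactness (SNC), the other the compactly epi-Lipschitzian property (CEL) of Borwein and Strojwas [9]. CEL always implies SNC. Fabian and Mordukhovich [14] proved the converse in weakly compactly generated Asplund spaces and gave a counterexample in another Asplund space.

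**Theorem 1.3.** *Let $X$ be Asplund. If $B_{X^*}$ is Fréchet–Urysohn, then a closed set which is SNC at a point is CEL at that point. Otherwise $X$ contains a closed set which is SNC at each of its points but is not CEL at one of them.*

The weaker closedness properties can be characterized as well. Recall that $B_{X^*}$ is *sequential* if its $w^*$ sequentially closed subsets are $w^*$ closed.

**Theorem 1.4.** *Let $(X,\beta)$ be admissible.*

*(a) Suppose that $\operatorname{seq}(\operatorname{seq}A)=\operatorname{seq}A$ for all bounded $A\subset X^*$. Then, for every lower semicontinuous $f$ and every $k>0$, the relations $x_j\to_f x$, $p_j\in\partial_{\beta,k}f(x_j)$ and $p_j\xrightarrow{w^*}p$ imply $p\in\partial_{\beta,k}f(x)$. If the assumption fails, there is a Lipschitz $f$ such that $\partial_\beta f(x)$ is not even norm closed at any $x\in X$, and neither is $\partial_{\beta,k}f(x)$ for large $k$.*

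*(b) If $B_{X^*}$ is sequential, then for every Lipschitz $f$ and every $x$ the set $\partial_Gf(x)$ is the smallest $w^*$ sequentially closed set containing $\partial_\beta f(x)$. Otherwise this fails at every $x$ for some Lipschitz $f$.*

The counterexamples involving Lipschitz functions all come from the next result, which prescribes the sequential and the topological subdifferential at once.

**Theorem 1.5.** *Let $(X,\beta)$ be admissible and let $U\subset MB_{X^*}$ be nonempty, norm open and norm connected. Let $D\subset U$ be $w^*$ dense in $U$, with $\operatorname{card}D\le\operatorname{dens}X$. Then there is an $M$-Lipschitz $f:X\to\mathbb R$ such that for every $x\in X$*

$$\operatorname{seq}D\subset\partial_{\beta,M+1}f(x)\subset\partial_\beta f(x)\subset\operatorname{seq}U,\qquad \partial_Gf(x)=\operatorname{cl}^*U.$$

Such a set $D$ always exists, because the $w^*$ topology of a bounded set has a base of cardinality at most $\operatorname{dens}X$. If $X$ is Asplund, then $\operatorname{dens}X^*=\operatorname{dens}X$, so $D$ can be taken norm dense. This gives $\partial_Mf\equiv\operatorname{seq}U$.

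Lipschitz functions with prescribed convex subdifferentials were obtained by Baire category in [7]. For Theorem 1.1 we must allow nonconvex sets, and we must keep the subgradients in $U$ itself, since its $w^*$ closure is too large. Already in the plane Theorem 1.5 gives a Lipschitz function whose G-subdifferential and Clarke subdifferential differ everywhere. This may be compared with Katriel's question [18] on their generic equality and with the almost everywhere examples of [2]. The idea of moving a gradient along a path by nested perturbations comes from the work on ranges of gradients of bump functions [1, 4].

The other special feature of (4)–(7) is the rank. Borwein and Ioffe [6] observed that it cannot be ignored in general, see also the Remark in [17]. A related example for contingent cones is due to Treiman [25]. We find exactly when it can be ignored.

**Theorem 1.6.** *Let $X$ be β-smooth. If every $\beta^*$-null sequence in $X^*$ is norm null, then (4)–(7) remain true with $D^-_{\beta,k}$ and $N_{\beta,k}$ replaced by $D^-_\beta\cap kB_{X^*}$ and $N_\beta\cap kB_{X^*}$. Otherwise all four modified formulae are false. In fact, there are then a closed set $S$, points $x_n\to0$ in $S$ and $p\ne0$ such that*

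$$p\in N_\beta(S,x_n)\ \text{ for all }n,\qquad N_C(S,0)=\{0\}.$$

For the Hadamard bornology the condition holds only in finite dimensions, by the Josefson–Nissenzweig theorem [13]. For the bornology of weakly compact sets it holds exactly when $X$ does not contain $\ell_1$, by [24].

**Remark.** The proof of Theorem 1.6 in [17] uses that $\widetilde N_{\beta,k}$ is $w^*$ sequentially closed. Our Theorem 1.4(a), applied to an epigraph, shows that this can fail. Formulae (5) and (6) are nevertheless correct. Lemma 2.1 below supplies the step in question.

Section 2 contains the definitions and the constructions, including the proof of Theorem 1.5. Theorems 1.1, 1.3, 1.4 and Corollary 1.2 are proved in Section 3, and Theorem 1.6 in Section 4.

## 2. Preliminaries. Functions and sets with prescribed subgradients

We follow the conventions of [17]. For a bornology β, the topology $\beta^*$ on $X^*$ is that of uniform convergence on the members of β. A function is β-smooth if it is β-differentiable and its derivative is norm-to-$\beta^*$ continuous. The space is β-smooth if it carries a Lipschitz β-smooth bump. We write $x_n\to_f x$ when $x_n\to x$ and $f(x_n)\to f(x)$.

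In a β-smooth space, $p\in D^-_{\beta,k}f(x)$ means that $p=g'(x)$ for a β-smooth $g$ which is $k$-Lipschitz near $x$ and such that $f-g$ has a local minimum at $x$. In the Asplund case it means that $\|p\|\le k$ and that the following inequality holds with $\varepsilon=0$:

$$\liminf_{h\to0}\frac{f(x+h)-f(x)-p(h)}{\|h\|}\ge-\varepsilon.\tag{8}$$

We put $N_{\beta,k}(S,x)=D^-_{\beta,k}\mathrm I_S(x)$, where $\mathrm I_S$ is the indicator function. In both cases $p\in D^-_{\beta,k}f(x)$ implies $\|p\|\le k$ and

$$p(h)\le\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}t,\qquad h\in X.\tag{9}$$

In any Banach space, $\partial_Mf(x)$ consists of the $w^*$ limits of sequences $p_n$ satisfying (8) at points $x_n\to_f x$ with $\varepsilon_n\to0$. In Asplund spaces $\partial_M=\partial_F$ by [22, Theorem 2.9].

We do not need the definition of $\partial_G$. Besides (4)–(7) we use that $N_G\subset N_C$, and that $\partial_Gf(x)$ is nonempty and $w^*$ compact for Lipschitz $f$ on any Banach space [15].

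Two facts about admissible pairs are taken from [17, Section 2]. First, $B_{X^*}$ is $w^*$ sequentially compact. Second, the fuzzy sum rule ([8]; [17, Theorem 2.6]) provides a constant $\mu\ge1$ with the following property.

**(R)** *If $f$ is lower semicontinuous, $g$ is $k$-Lipschitz and $f+g$ has a finite local minimum at $y$, then for each $l>\mu k$ there are points $y'$ arbitrarily close to $y$ with $D^-_{\beta,l}f(y')\ne\emptyset$.*

For a decreasing sequence of bounded sets $A_n\subset X^*$ put

$$\operatorname{Ls}A_n=\{w^*\text{-}\lim p_n;\ p_n\in A_n\}.$$

Each of the sets (1)–(3) has this form. For (1), let $A_n$ be the union of $D^-_{\beta,k}f(y)$ over all $y$ with $\|y-x\|+|f(y)-f(x)|<1/n$. For (2), use $\lambda^{-1}D^-_{\beta,\lambda k}f(y)$ with the same $y$ and $\lambda>n$. The case (3) is (1) for $f=\mathrm I_S$.

The next lemma replaces [17, Lemma 3.2] in the proof of (5) and (6), where it is applied in $X\times\mathbb R$.

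**Lemma 2.1.** *Let $B_{X^*}$ be $w^*$ sequentially compact, $L=\operatorname{Ls}A_n$ and $H=\{p;\ p(h)=\lambda\}$, where $h\in X$ and $\lambda\in\mathbb R$. Then $H\cap\operatorname{cl}^*L=\operatorname{cl}^*(H\cap L)$.*

**Proof.** Let $p\in H\cap\operatorname{cl}^*L$ and let $V$ be a $w^*$ closed neighborhood of $p$. Since $p\in\operatorname{cl}^*A_n$, we can pick $p_n\in A_n\cap V$ with $|p_n(h)-\lambda|<1/n$. A subsequence converges to a point of $H\cap L\cap V$. The other inclusion is obvious. □

We turn to the constructions. The building block changes the slope of an affine function slowly along a given path.

**Lemma 2.2.** *Let $U\subset X^*$ be norm open and let $\gamma:[0,1]\to U$ be Lipschitz. Let $B\subset X$ be an open ball with centre $z$, and let $\eta>0$. There is $\varphi:X\to\mathbb R$ with the following properties.*

*(a) $\varphi(z)=0$ and $|\varphi|\le\eta\operatorname{dist}(\cdot,X\setminus B)^2$.*

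*(b) For each $x\in X$ there are $q$ and $\delta>0$ such that $q+\delta B_{X^*}\subset U$ and $\gamma(0)+\varphi-q$ is $\delta$-Lipschitz near $x$.*

*(c) There are disjoint nonempty open subsets of $B$, called layers, whose union is dense in $B$. On each of them $\varphi=\langle\gamma(t)-\gamma(0),\cdot-z\rangle$ for some $t\in[0,1]$. One layer, the core, is a ball centred at $z$ and has $t=1$.*

**Proof.** Assume that $z=0$ and let $r$ be the radius of $B$. Let $L\ge1$ be a Lipschitz constant of γ. Choose $\delta>0$ with $\gamma([0,1])+\delta B_{X^*}\subset U$, and $\rho\in(0,r/2)$ with $L\rho\le\eta r^2/4$.

Take a compact nowhere dense set $C\subset(-\infty,\log\rho)$ of Lebesgue measure $m\ge2L/\delta$. Put

$$\theta(\tau)=m^{-1}|C\cap[\tau,\infty)|,\qquad \Gamma(x)=\gamma(\theta(\log\|x\|)),\qquad \Gamma(0)=\gamma(1),$$

and define $\varphi(x)=\langle\Gamma(x)-\gamma(0),x\rangle$.

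The function φ vanishes outside $\rho B_X$ and $|\varphi|\le L\rho$. This gives (a).

The function θ is constant on each component $I$ of $\mathbb R\setminus C$. The sets $\{x\in B;\ \log\|x\|\in I\}$, with $0$ added to the innermost one, satisfy (c).

For (b) take $q=\Gamma(x)$ and $\psi=\gamma(0)+\varphi-q$. If $x=0$, then ψ vanishes near $x$. If $x\ne0$, write

$$\psi(y)-\psi(y')=\langle\Gamma(y)-q,\,y-y'\rangle+\langle\Gamma(y)-\Gamma(y'),\,y'\rangle.$$

The absolute value of the right hand side is at most

$$\Big(\|\Gamma(y)-q\|+\frac Lm\,\frac{\|y'\|}{\min\{\|y\|,\|y'\|\}}\Big)\|y-y'\|.$$

As $y,y'\to x$, the bracket tends to $L/m\le\delta/2$. □

We shall add many such functions at once, using two observations.

*Gluing.* Suppose that $U\subset MB_{X^*}$. By (b), the function $\gamma(0)+\varphi$ is $M$-Lipschitz. Let $g$ be $M$-Lipschitz, and affine with slope $\gamma_B(0)$ on each ball $B$ of a disjoint family of open balls. Then $g+\sum_B\varphi_B$ is again $M$-Lipschitz. To see this for two points not in the same ball, split the segment joining them at the points where it leaves the balls containing its ends. All $\varphi_B$ vanish at these points.

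*Many balls.* Every nonempty open subset of $X$ contains $\operatorname{dens}X$ disjoint open balls. This is clear for separable $X$. Otherwise Riesz's lemma and transfinite induction give $\operatorname{dens}X$ unit vectors at mutual distances greater than $1/2$.

**Proposition 2.3.** *Let $X$ be any Banach space and let $U\subset MB_{X^*}$ be norm open and norm connected. Let $\emptyset\ne D\subset U$ with $\operatorname{card}D\le\operatorname{dens}X$. There is an $M$-Lipschitz $f:X\to\mathbb R$ such that:*

*(a) every $p$ satisfying (9) at some point belongs to $U$;*

*(b) for every $a\in D$, each nonempty open set contains open balls of arbitrarily small radius $r$ on which the oscillation of $f-a$ is at most $2r^2$.*

**Proof.** Fix $b\in U$. For each $a\in D$ fix a polygonal path $\gamma_a:[0,1]\to U$ from $b$ to $a$.

*Construction.* We define $M$-Lipschitz functions $f_n$ and families $\mathcal O_n$ of disjoint open sets with dense union. Each $O\in\mathcal O_n$ will carry a mark $(a,s)\in D\times[0,1]$ such that $f_n$ is affine on $O$ with slope $\gamma_a(s)$. Start with $f_0=b$ and $\mathcal O_0=\{X\}$, where $X$ has a mark with $s=0$.

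Suppose that $f_n$ and $\mathcal O_n$ are given. In each $O\in\mathcal O_n$ choose a disjoint family of open balls of radii at most $2^{-n}$, with at least $\operatorname{card}D$ members and with union dense in $O$. This is possible by the second observation and Zorn's lemma. Call these the balls of generation $n$. If $O$ has the mark $(a,s)$, assign paths to its balls as follows.

- If $s>0$, every ball receives the path $t\mapsto\gamma_a((1-t)s)$, which returns to $b$.
- If $s=0$, every ball receives a path $\gamma_{a'}$, in such a way that each $a'\in D$ is used.

For each ball $B$ take $\varphi_B$ from Lemma 2.2 with $\eta=2^{-n-1}$, and put $f_{n+1}=f_n+\sum_B\varphi_B$. Let $\mathcal O_{n+1}$ consist of all layers of these balls. A layer with parameter $t$ receives the mark $(a,(1-t)s)$ in the first case and $(a',t)$ in the second. This completes the induction.

Let $W_n$ be the union of the balls of generation $n$, and let $d_n=\operatorname{dist}(\cdot,X\setminus W_n)$. The sets $W_n$ are open, dense and decreasing. On a ball $B$ of generation $n$ we have $d_n=\operatorname{dist}(\cdot,X\setminus B)\le2^{-n}$, since the balls are open and disjoint. Also $|f_{n+1}-f_n|\le2^{-n-1}d_n^2$. Hence $f_n$ converges uniformly to an $M$-Lipschitz function $f$, and

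$$|f-f_n|\le d_n^2.\tag{10}$$

*Proof of (a).* Let $p$ satisfy (9) at $x$.

Suppose first that $x\notin W_n$ for some $n$, and take the least such $n$. By (10), $|f(y)-f_n(y)|\le\|y-x\|^2$ for all $y$. So $p$ satisfies (9) for $f_n$ as well. If $n=0$, then $p=b$. If $n>0$, then $x$ lies in a ball of generation $n-1$. Lemma 2.2(b) gives $q$ and δ such that $q+\delta B_{X^*}\subset U$ and $f_n-q$ is δ-Lipschitz near $x$. Therefore $\|p-q\|\le\delta$ and $p\in U$.

Suppose now that $x\in W_n$ for all $n$. Let $(a_n,s_n)$ be the mark of the member of $\mathcal O_n$ containing $x$, and put $p_n=\gamma_{a_n}(s_n)$. By construction, $s_n>0$ implies $a_{n+1}=a_n$. So either $p_n=b$ for infinitely many $n$, or all but finitely many $p_n$ lie on one compact path in $U$. In both cases a subsequence of $(p_n)$ converges *in norm* to some $\bar p\in U$.

Put $t_n=d_n(x)$, so that $0<t_n\le2^{-n}$. For $\|h\|<1$ the points $x$ and $x+t_nh$ lie in the same ball of generation $n$, and $d_n(x+t_nh)\le2t_n$. By (10),

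$$\Big|\frac{f(x+t_nh)-f(x)}{t_n}-p_n(h)\Big|\le5t_n.$$

Now (9) gives $p(h)\le\bar p(h)$ whenever $\|h\|<1$. Thus $p=\bar p\in U$.

*Proof of (b).* Let $V$ be nonempty and open. Since $W_n$ is dense and the radii tend to zero, $V$ contains a ball of generation $n$ for every large $n$.

The core of this ball has a mark with $s=0$ or $s=1$. In the latter case any ball of generation $n+1$ inside this core has a core with $s=0$. So $V$ contains a marked set with $s=0$. One of the balls chosen in that set received the path $\gamma_a$. Its core belongs to $\mathcal O_m$ for some $m>n$, and $f_m-a$ is constant on it.

Take any ball of generation $m$ in this core and let $r\le2^{-m}$ be its radius. By (10), the oscillation of $f-a$ on it is at most $2r^2$. □

**Proof of Theorem 1.5.** Take $f$ from Proposition 2.3. By (9) and part (a), all β-subgradients of $f$ lie in $U$. Hence $\partial_\beta f(x)\subset\operatorname{seq}U$.

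Let $a\in D$ and let $B$ be a ball as in part (b), with centre $z$ and radius $r$. Apply Ekeland's principle on $z+(r/2)B_X$. It gives $y$ with $\|y-z\|\le r/4$ such that $f-a+8r\|\cdot-y\|$ has a local minimum at $y$. By (R) there are $y'\in B$ and $q\in D^-_{\beta,9\mu r}(f-a)(y')$. For small $r$ we get

$$a+q\in D^-_{\beta,M+1}f(y'),\qquad\|q\|\le9\mu r.$$

So every $a\in D$ is approximated in norm by subgradients of rank $M+1$ taken in any prescribed nonempty open set.

Let $x\in X$ and let $a_n\in D$ converge $w^*$ to $p$. Choose $x_n$ and $p_n\in D^-_{\beta,M+1}f(x_n)$ with $\|x_n-x\|<1/n$ and $\|p_n-a_n\|<1/n$. This shows that $p\in\partial_{\beta,M+1}f(x)$.

Finally, $\operatorname{cl}^*D=\operatorname{cl}^*U$, so (5) gives $\partial_Gf(x)=\operatorname{cl}^*U$. □

For sets, one step of the construction is enough. We write $\operatorname{cone}U=\{\lambda q;\ \lambda\ge0,\ q\in U\}$.

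**Proposition 2.4.** *Let $\dim X\ge2$, let $U$ and $D$ be as in Proposition 2.3, and assume that $0\notin U$. There is a closed set $S\ni0$ such that:*

*(a) $N_\beta(S,x)\subset\operatorname{cone}U$ for all $x\in S$;*

*(b) for each $a\in D$ there are points $z\in S$, arbitrarily close to $0$, near which $S$ coincides with the half-space $\{y;\ a(y-z)\le0\}$.*

**Proof.** Choose $b$ and the paths $\gamma_a$ as before. Since $\operatorname{dens}\ker b=\operatorname{dens}X$, there are disjoint open balls $B_{n,a}$, for $n\in\mathbb N$ and $a\in D$, with centres $z_{n,a}\in\ker b$ and $\|z_{n,a}\|<1/n$. Take $\varphi_{n,a}$ from Lemma 2.2 for $B_{n,a}$, $\gamma_a$ and $\eta=1$. Put

$$g=b+\sum_{n,a}\varphi_{n,a},\qquad S=\{g\le0\}.$$

The function $g$ is Lipschitz, and it equals $a(\cdot-z_{n,a})$ near $z_{n,a}$. This proves (b), and $0\in S$ because $S$ is closed.

Let $x\in S$. There is a set $K=q+\delta B_{X^*}\subset U$, with $\delta\ge0$, such that

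$$\limsup_{t\downarrow0}\frac{g(x+th)-g(x)}t\le\max_{q'\in K}q'(h),\qquad h\in X.$$

Inside the balls this follows from Lemma 2.2(b). Outside them it holds with $K=\{b\}$ by Lemma 2.2(a).

Let $p\in N_\beta(S,x)$. If $\max_Kq'(h)<0$, then $x+th\in S$ for small $t>0$, so $p(h)\le0$. Such directions exist because $0\notin K$. By continuity, $p(h)\le0$ whenever $\max_Kq'(h)\le0$. The convex cone generated by $K$ is $w^*$ closed, since $K$ is $w^*$ compact and misses $0$. The bipolar theorem gives $p\in\operatorname{cone}K\subset\operatorname{cone}U$. □

## 3. G-subdifferential and sequential limits

Fix $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=e^*(e)=1$. Part (a) of the following lemma is a case of a known property of compact Fréchet–Urysohn spaces, cf. [20]. The linear structure makes the proof short.

**Lemma 3.1.** *Let $(A_n)$ be a decreasing sequence of bounded subsets of $X^*$.*

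*(a) If $B_{X^*}$ is Fréchet–Urysohn, then $\operatorname{Ls}A_n=\bigcap_n\operatorname{cl}^*A_n$.*

*(b) Suppose that $\operatorname{seq}(\operatorname{seq}A)=\operatorname{seq}A$ for all bounded $A$. If $p_n\in\operatorname{seq}A_n$ and $p_n\xrightarrow{w^*}p$, then $p\in\operatorname{Ls}A_n$.*

**Proof.** After a translation, the point to be placed in $\operatorname{Ls}A_n$ is $0$. Consider the bounded set

$$A=\bigcup_n\{a+n^{-1}e^*;\ a\in A_n,\ |a(e)|<(2n)^{-1}\}.$$

The elements of the $n$-th set take values greater than $(2n)^{-1}$ at $e$. Along a $w^*$ null sequence from $A$ the indices $n$ therefore tend to infinity. Hence $0\in\operatorname{seq}A$ implies $0\in\operatorname{Ls}A_n$.

(a) If $0\in\operatorname{cl}^*A_n$ for all $n$, then $n^{-1}e^*\in\operatorname{cl}^*A$ for all $n$. So $0\in\operatorname{cl}^*A=\operatorname{seq}A$. The other inclusion is obvious.

(b) Passing to a subsequence of $(p_n)$, we may assume that $|p_n(e)|<(2n)^{-1}$. Then $p_n+n^{-1}e^*\in\operatorname{seq}A$, and so $0\in\operatorname{seq}(\operatorname{seq}A)=\operatorname{seq}A$. □

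In order to apply Theorem 1.5, we must replace an arbitrary bounded set by an open connected one without creating a $w^*$ null sequence. Let $\dim X\ge2$. Choose a unit vector $u\in\ker e^*$ and $u^*\in X^*$ with $u^*(u)=1$ and $u^*(e)=0$. For nonempty $A\subset B_{X^*}$ put

$$U(A)=\big\{q;\ \|q-q(e)e^*\|<3,\ \ q(e)<5,\ \ \operatorname{dist}(q,A)+|q(u)|<3q(e)\big\}.$$

**Lemma 3.2.** *The set $U=U(A)$ is norm open, norm connected and contained in $8B_{X^*}$. Neither $U$ nor $u^*+U$ contains $0$. Moreover:*

*(a) $a+\delta e^*\in U$ whenever $a\in A$, $\delta\le1$ and $|a(u)|+3|a(e)|<2\delta$;*

*(b) if $0\in\operatorname{cl}^*A$, then $0\in\operatorname{cl}^*U$;*

*(c) if $0\notin\operatorname{seq}A$, then $0\notin\operatorname{seq}U$ and $u^*\notin\operatorname{seq}\big(\operatorname{cone}(u^*+U)\big)$.*

**Proof.** Clearly $U$ is open, and $0<q(e)<5$ on $U$. This gives the norm bound and shows that $0$ belongs to neither set.

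Consider the convex set $\{q;\ \|q-q(e)e^*\|<3,\ 4<q(e)<5\}$. On it we have

$$\operatorname{dist}(q,A)+|q(u)|<7+q(e)<3q(e),$$

so it lies in $U$. If $q\in U$, then $q+te^*\in U$ for $0\le t<5-q(e)$. Thus each point of $U$ is joined within $U$ to this convex set, and $U$ is connected.

Part (a) follows from $\operatorname{dist}(a+\delta e^*,A)\le\delta$. If $0\in\operatorname{cl}^*A$, then (a) gives $\delta e^*\in\operatorname{cl}^*U$ for all $\delta\in(0,1]$. This proves (b).

For (c), let $q_n\in U$ be $w^*$ null. Then $\operatorname{dist}(q_n,A)<3q_n(e)\to0$, so $0\in\operatorname{seq}A$, a contradiction.

Next let $\lambda_n(u^*+q_n)\xrightarrow{w^*}u^*$ with $\lambda_n\ge0$ and $q_n\in U$. Evaluation at $e$ gives $\lambda_nq_n(e)\to0$, and hence $\lambda_nq_n(u)\to0$. Evaluation at $u$ now gives $\lambda_n\to1$. Therefore $q_n\xrightarrow{w^*}0$, which we have just excluded. □

**Proof of Theorem 1.1.** Assume condition 1. By Lemma 3.1(a) the sets (1)–(3) are $w^*$ closed. So conditions 2, 3 and 4 follow from (4)–(6). Condition 3 implies condition 5. It also implies condition 6, since $\partial_Gf(x)$ is $w^*$ compact for Lipschitz $f$.

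Assume now that condition 1 fails. Then $X$ is infinite dimensional. By translation and scaling we find $A\subset B_{X^*}$ with $0\in\operatorname{cl}^*A\setminus\operatorname{seq}A$. Let $U=U(A)$. By Lemma 3.2,

$$0\in\operatorname{cl}^*U\setminus\operatorname{seq}U.\tag{11}$$

Choose a $w^*$ dense $D\subset U$ with $\operatorname{card}D\le\operatorname{dens}X$, and take $f$ from Theorem 1.5. For every $x$ we have

$$0\in\operatorname{cl}^*\partial_\beta f(x)=\partial_Gf(x),\qquad 0\notin\partial_\beta f(x).$$

Thus conditions 3, 5 and 6 fail.

Next apply Proposition 2.4 to $u^*+U$ and $u^*+D$. For the resulting set $S$, part (b) gives $u^*+D\subset\widetilde N_{\beta,k}(S,0)$ with $k=8+\|u^*\|$. So $u^*\in N_G(S,0)$ by (4). On the other hand, part (a) and Lemma 3.2(c) show that $u^*\notin\widetilde N_\beta(S,0)$. Thus condition 2 fails.

For $f=\mathrm I_S$ the sets (2) and (3) coincide. By (4) and (6), condition 4 fails too. □

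**Proof of Corollary 1.2.** For Asplund spaces this is Theorem 1.1 with $\beta=F$.

If $X$ is not Asplund, it has an equivalent rough norm $|\cdot|$, see [12, Section I.5]. That is, for some $c>0$ and all $x$,

$$\limsup_{h\to0}\frac{|x+h|+|x-h|-2|x|}{\|h\|}\ge c.$$

For $f=-|\cdot|$, inequality (8) with $2\varepsilon<c$ then has no solution $p$ at any point. Hence $\partial_Mf(0)=\emptyset$, while $\partial_Gf(0)\ne\emptyset$. □

Let $S$ be a closed subset of an Asplund space and let $x\in S$. The set $S$ is *SNC* at $x$ if $x_n\to x$, $p_n\in N_F(S,x_n)$ and $p_n\xrightarrow{w^*}0$ imply $\|p_n\|\to0$. It is *CEL* at $x$ if there are $\rho>0$ and a norm compact $K\subset X$ such that

$$\big(S\cap(x+\rho B_X)\big)+t\rho B_X\subset S+tK,\qquad0<t<\rho.\tag{12}$$

We use Ioffe's theorem ([16], see also [14]): in an Asplund space, $S$ is CEL at $x$ if and only if the implication defining SNC holds for all nets $(x_\alpha,p_\alpha)$ with $(p_\alpha)$ bounded.

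**Proof of Theorem 1.3.** Let $B_{X^*}$ be Fréchet–Urysohn and suppose that $S$ is not CEL at $x$. By Ioffe's theorem there are $0<c\le k$ such that $0$ is in the $w^*$ closure of each of the sets

$$A_n=\{p\in N_F(S,y);\ \|y-x\|<1/n,\ c\le\|p\|\le k\}.$$

Lemma 3.1(a) gives a $w^*$ null sequence $p_n\in A_n$. So $S$ is not SNC at $x$.

If $B_{X^*}$ is not Fréchet–Urysohn, take $U$ and $D$ as in the proof of Theorem 1.1. Let $S$ be the set given by Proposition 2.4 for $U$ and $D$.

Every Fréchet normal to $S$ has the form $\lambda q$ with $\lambda\ge0$ and $q\in U$. If a sequence $\lambda_nq_n$ is $w^*$ null but not norm null, then some subsequence of $(\lambda_n)$ is bounded away from zero. The corresponding $q_n$ are $w^*$ null, contrary to (11). Hence $S$ is SNC at each of its points.

Suppose that (12) holds at $0$. Given $a\in D$, take $z$ as in Proposition 2.4(b) with $\|z\|<\rho$. For $h\in B_X$ and small $t>0$ we have $z+t\rho h=y+t\kappa$, where $\kappa\in K$ and $y\in S$ is close to $z$. Since $a(y-z)\le0$, it follows that $\rho a(h)\le a(\kappa)$. Therefore

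$$\rho\|a\|\le\max_{\kappa\in K}a(\kappa),\qquad a\in D.$$

Some net in the bounded set $D$ is $w^*$ null, and so converges to $0$ uniformly on $K$. By the last inequality it is norm null. Then $0\in\operatorname{seq}U$, again contrary to (11). □

**Proof of Theorem 1.4.** (a) Write $\partial_{\beta,k}f(x)=\operatorname{Ls}A_n$ as in Section 2. If $x_j\to_f x$, then for each $n$ we have $\partial_{\beta,k}f(x_j)\subset\operatorname{seq}A_n$ for all large $j$. So the first assertion follows from Lemma 3.1(b), applied to a subsequence.

Suppose that the assumption fails. After a translation there are a bounded set $A_0$ with $0\notin\operatorname{seq}A_0$ and elements $a_{j,m}\in A_0$ such that

$$a_{j,m}\xrightarrow{w^*}p_j\quad(m\to\infty),\qquad p_j\xrightarrow{w^*}0\quad(j\to\infty).$$

Discarding finitely many terms for each $j$, we may assume that $|(a_{j,m}-p_j)(e)|<(2j)^{-1}$. Put

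$$A=\{c\,(a_{j,m}-p_j+j^{-1}e^*);\ j,m\in\mathbb N\},$$

where $c\in(0,1/2)$ is so small that $A\subset B_{X^*}$.

Evaluation at $e$ shows that $j\to\infty$ along any $w^*$ null sequence from $A$. The corresponding $a_{j,m}$ would then be $w^*$ null. Hence $0\notin\operatorname{seq}A$. On the other hand, $cj^{-1}e^*\in\operatorname{seq}A$ for all $j$.

Let $U=U(A)$. Lemma 3.2(a) with $\delta=2c/j$ shows that $3cj^{-1}e^*\in\operatorname{seq}U$. Choose $D$ as in Theorem 1.5 so that it contains a sequence converging to each of these countably many points. The resulting $f$ satisfies, for every $x$,

$$3cj^{-1}e^*\in\partial_{\beta,9}f(x)\ \text{ for all }j,\qquad0\notin\partial_\beta f(x).$$

So neither $\partial_\beta f(x)$ nor $\partial_{\beta,k}f(x)$, $k\ge9$, is norm closed.

(b) For Lipschitz $f$ the set $\partial_Gf(x)$ is $w^*$ compact, and by (5) it contains $\partial_\beta f(x)$ as a $w^*$ dense subset. This proves the first assertion.

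If $B_{X^*}$ is not sequential, we can find a $w^*$ sequentially closed $A\subset B_{X^*}$ with $0\in\operatorname{cl}^*A\setminus A$. Since $B_{X^*}$ is $w^*$ sequentially compact, so is $A$. Hence $\operatorname{dist}(\cdot,A)$ is $w^*$ sequentially lower semicontinuous, and the set

$$E=\{q;\ \operatorname{dist}(q,A)+|q(u)|\le3q(e)\}$$

is $w^*$ sequentially closed. It contains $U(A)$ but not $0$. The function given by Theorem 1.5 for $U(A)$ satisfies $\partial_\beta f(x)\subset E$ and $0\in\partial_Gf(x)$ for every $x$. □

The following Asplund spaces show that the different cases do occur.

**Example 3.3.** (a) Let $JT$ be the James tree space. Its dual $X=JT^*$ is Asplund and is not weakly compactly generated [26]. Since $JT$ is separable and does not contain $\ell_1$, the ball $B_{X^*}$ is Fréchet–Urysohn by [23, 10]. So the closure-free formulae hold on $X$, and SNC is equivalent to CEL there.

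(b) Let $X=C[0,\omega_1]$. Countably many measures are carried by a common set $[0,\alpha]\cup\{\omega_1\}$ with $\alpha<\omega_1$. Hence every countable bounded subset of $X^*$ has metrizable $w^*$ closure, and the assumption of Theorem 1.4(a) holds. The set $\{\delta_\alpha;\ \alpha<\omega_1\}$ is $w^*$ sequentially closed but not $w^*$ closed. Thus $\partial_Mf(x)$ is $w^*$ sequentially closed for every Lipschitz $f$, but for some Lipschitz $f$ it is $w^*$ closed at no point.

(c) Let $\mathcal A$ be an infinite maximal almost disjoint family of infinite subsets of $\mathbb N$. Let $K=\mathbb N\cup\mathcal A\cup\{\infty\}$ be the associated scattered compact space. Each $N\in\mathcal A$ is the limit of its elements, and every sequence of distinct points of $\mathcal A$ tends to $\infty$. By maximality, no sequence from $\mathbb N$ tends to $\infty$. So the assumption of Theorem 1.4(a) fails for $A=\{\delta_n;\ n\in\mathbb N\}$. Consequently, $C(K)$ carries a Lipschitz function whose Mordukhovich subdifferential is norm closed at no point.

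## 4. Clarke subdifferential and the rank

We use a function of the type introduced by Borwein and Fabian [3] to separate notions of differentiability, together with a smooth majorant of it.

**Lemma 4.1.** *Let $(e_j^*)$ be a normalized $\beta^*$-null sequence in $X^*$, and let $\tau_j>0$ tend to $0$. Put*

$$\Phi(x)=\sup_j\big(e_j^*(x)-2\tau_j\big).$$

*Then $\Phi\ge0$, and there is a Lipschitz β-smooth $\Psi\ge\Phi$ such that $\Psi(x)=0$ whenever $e_j^*(x)\le\tau_j$ for all $j$.*

**Proof.** The terms in the supremum tend to $0$, so $\Phi\ge0$.

Choose $C^1$ functions $h_j:\mathbb R\to\mathbb R$ with $h_j=0$ on $(-\infty,\tau_j]$, $0\le h_j'\le1$ and $h_j(t)\ge t-2\tau_j$. The map

$$T(x)=\big(h_j(e_j^*(x))\big)_j$$

is $1$-Lipschitz from $X$ to $c_0$. It is Gâteaux differentiable, with $T'(x)v=\big(h_j'(e_j^*(x))\,e_j^*(v)\big)_j$, because the difference quotients are dominated by the null sequence $(|e_j^*(v)|)_j$.

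Let $\nu\ge\|\cdot\|_\infty$ be an equivalent norm on $c_0$ which is $C^1$ away from the origin, see [12]. Put $\Psi=\nu\circ T$. Only the smoothness of Ψ needs to be checked.

If $T(x)=0$, then all $h_j'(e_j^*(x))$ vanish, so Ψ has Gâteaux derivative $0$ at $x$. Put $\lambda(x)=0$ in this case, and $\lambda(x)=\nu'(T(x))\in\ell_1$ otherwise. Then

$$\Psi'(x)=\sum_jc_j(x)e_j^*,\qquad c_j(x)=\lambda_j(x)\,h_j'(e_j^*(x)).$$

There is a constant $C$ with $\sum_j|c_j(x)|\le C$ for all $x$. Each $c_j$ is continuous. At the zeros of $T$ this is because $\lambda_j$ is bounded and the second factor vanishes.

For $W\in\beta$ write $|p|_W=\sup_{h\in W}|p(h)|$. For every $J$,

$$|\Psi'(x)-\Psi'(y)|_W\le\sum_{j\le J}|c_j(x)-c_j(y)|\,|e_j^*|_W+2C\sup_{j>J}|e_j^*|_W.$$

The last term tends to $0$ as $J\to\infty$. Hence $\Psi'$ is norm-to-$\beta^*$ continuous. By the mean value theorem, Ψ is β-smooth. □

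**Proof of Theorem 1.6.** Suppose that $\beta^*$-null sequences are norm null. Then the derivative of any β-smooth function is norm continuous. Consequently, for $l>k$,

$$D^-_{\beta,k}f(x)\subset D^-_\beta f(x)\cap kB_{X^*}\subset D^-_{\beta,l}f(x).$$

So the replacement does not change the right hand sides of (4)–(7).

Otherwise there is a normalized $\beta^*$-null sequence $(e_j^*)$, and $X$ is infinite dimensional. Choose $w\in X$ and $p,q\in X^*$ with $p\neq0$, $p(w)=0$ and $q(w)=1$. Apply Lemma 4.1 with $\tau_j=|e_j^*(w)|+1/j$, and put

$$\omega(x)=p(x)q(x),\qquad S=\{x;\ \omega(x)\le\Phi(x)\}.$$

Let $x_n=w/n$. The functions ω, Φ and Ψ all vanish at $x_n$, so $x_n\in S$. Also $\Psi'(x_n)=0$, since $\Psi\ge0$. The function $g=n(\omega-\Psi)$ is β-smooth, locally Lipschitz and nonpositive on $S$. It satisfies $g(x_n)=0$ and $g'(x_n)=p$. Hence $p\in N_\beta(S,x_n)$.

We show that every $v\in X$ is a Clarke tangent vector to $S$ at $0$. Let $y_n\in S$, $y_n\to0$ and $t_n\downarrow0$. We claim that

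$$\Phi(y_n+t_nv)\ge\Phi(y_n)-o(t_n).\tag{13}$$

This is clear for those $n$ with $\Phi(y_n)=0$. For the others, the supremum is attained at an index $j_n$ with $2\tau_{j_n}<\|y_n\|$. Then $j_n\to\infty$ and $e^*_{j_n}(v)\to0$, which proves (13).

Next, for any $y\in X$ and $\sigma>0$ there is $y'$ with

$$\|y'-y\|\le\sigma,\qquad\Phi(y')\ge\Phi(y)+\sigma/2.$$

Indeed, choose $j$ for which the supremum at $y$ is attained within $\sigma/4$, and move by σ along a unit vector at which $e_j^*$ exceeds $3/4$.

Fix $\varepsilon>0$ and apply this with $y=y_n+t_nv$ and $\sigma=\varepsilon t_n$, obtaining $y_n'$. Since ω has strict derivative $0$ at the origin, (13) yields

$$\omega(y_n')\le\omega(y_n)+o(t_n)\le\Phi(y_n)+o(t_n)\le\Phi(y_n')-\tfrac12\varepsilon t_n+o(t_n).$$

So $y_n'\in S$ for large $n$, and $\operatorname{dist}(y_n+t_nv,S)\le\varepsilon t_n$. As ε is arbitrary, $v$ is a Clarke tangent vector. Therefore $N_C(S,0)=\{0\}$.

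For this $S$, for $f=\mathrm I_S$ and for $x=0$, the left hand sides of (4)–(7) all equal $\{0\}$. Each of the modified right hand sides contains $p\ne0$. □
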